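\documentclass{elsarticle}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\si}{\sigma}
\newcommand{\ga}{\gamma}
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\ep}{\varepsilon}
\renewcommand{\P}{\operatorname{\mathsf{P}}}
\newcommand{\E}{\operatorname{\mathsf{E}}}
\newcommand{\tE}{\operatorname{\widetilde{\mathsf{E}}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\begin{frontmatter}

\title{On the probability of an eigenvalue of a matrix binomial exceeding its expectation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X$ be the sum of $n$ independent random orthogonal projections of $\CC^d$, each with expectation $pI$. We prove that if $1>p\ge\min(1/2,400/n)$, then on average at least a quarter of the eigenvalues of $X$ exceed $np$. For $d=1$ this is the known bound $1/4$ for the binomial distribution, which is attained only for $n=2$. For matrices the bound cannot be improved for any $n\ge2$: it is attained with $p=1/2$ and a suitable $d$. The factor $400$ is not claimed to be optimal, but it cannot be replaced by the best scalar factor, $\ln(4/3)$.
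\end{abstract}

\end{frontmatter}

\section{Summary and discussion}\label{intro}

\begin{theorem}\label{th:main}
Let $X=Q_1+\dots+Q_n$, where $Q_1,\dots,Q_n$ are independent random orthogonal projections of $\CC^d$ with $\E Q_j=pI$ for all $j$. Let $\La$ be chosen uniformly at random from the $d$ eigenvalues of $X$, counted with multiplicity, so that $\E\La=np$. Then
\begin{equation}\label{eq:main}
	\P(\La>np)\ge1/4
\end{equation}
whenever
\begin{equation}\label{eq:p}
	1>p\ge\min(1/2,\,400/n).
\end{equation}
For $p\ne1/2$ in this range, inequality \eqref{eq:main} is strict. For $p=1/2$ and every $n\ge2$, there are $d$ and $Q_1,\dots,Q_n$ for which it is an equality.
\end{theorem}

We call $X$ a \emph{matrix binomial} with parameters $n$ and $p$. The $Q_j$'s need not commute or be identically distributed, and their ranks may be random. The probability in \eqref{eq:main} is the expected proportion of the eigenvalues of $X$ that exceed $np$. Throughout, $q:=1-p$.

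The next two propositions concern what happens without condition \eqref{eq:p}.

\begin{proposition}\label{prop:all}
For every matrix binomial with $0<p<1$,
\begin{equation}\label{eq:all}
	\P(\La>np)\ge\frac14\Big(1-\frac{q-p}{\sqrt{(q-p)^2+8npq}}\Big).
\end{equation}
In particular, $\P(\La>np)>1/6$ if $1>p\ge1/n$.
\end{proposition}

\begin{proposition}\label{prop:c}
There is a $2\times2$ matrix binomial with $n=3$ and $p=1/10$ for which $\P(\La>np)=0.248$. Hence the factor $400$ in \eqref{eq:p} cannot be replaced by $0.3$, nor by $\ln(4/3)=0.287\dots$.
\end{proposition}

The proofs are in Section~\ref{proofs}. They use Stein's method of exchangeable pairs, which Chatterjee \cite{chatterjee} adapted to upper bounds on tails and Mackey et al.\ \cite{mackey} extended to matrices. We couple the eigenvalues of two matrices in the standard way that underlies the generalized Klein inequality \cite[Proposition~3.5]{mackey}. A suitable test function then gives \eqref{eq:all}, and so \eqref{eq:main} for $p\ge1/2$. For $p<1/2$ the bound \eqref{eq:all} falls short of $1/4$, and we make up the deficit by using the fact that the expected rank of $Q_j$ is less than $d/2$.

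If $d=1$, then $\La$ has the binomial distribution. In that case, Greenberg and Mohri \cite{greenberg-mohri} proved that $\P(\La\ge np)>1/4$ for $p>1/n$, and Doerr \cite{doerr} obtained \eqref{eq:main} for $1>p\ge0.29/n$. Pinelis \cite{pinelis} found the best factor, $\ln(4/3)$ in place of $0.29$, and showed that equality then requires $n=2$ and $p=1/2$. Our results differ from those of \cite{pinelis} in three respects.
\begin{enumerate}[(i)]
	\item Under \eqref{eq:p}, the same constant $1/4$ is valid in every dimension.
	\item The extremal case is no longer isolated. For $d=1$ the probability in \eqref{eq:main} tends to $1/2$ as $npq\to\infty$. For matrices of unrestricted size, no lower bound on $npq$ allows a constant greater than $1/4$.
	\item The threshold for $p$ is still of order $1/n$, but the factor has to be larger.
\end{enumerate}

The scalar problem has since been studied for other distributions. Ai, Karagiannis, Ku\v zelka and Pelekis \cite{ai-etal} extended the result of \cite{pinelis} to a class of integer-valued random variables (r.v.'s) with increasing failure rate, and Liu \cite{liu} obtained the sharp bound for positively weighted Bernoulli sums with $p\le1/3$. These results do not cover $\La$, which in general is neither integer-valued nor a weighted Bernoulli sum. Nor is the Berry--Esseen approach of \cite[Appendix]{pinelis} available, since in our extremal example $\La$ has an atom of mass $1/2$ at its mean for every $n\ge2$.

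A known result that does apply is the bound $\P(\xi\ge0)\ge(2\sqrt3-3)/\E\xi^4$ for standardized r.v.'s $\xi$; see \cite{he-etal,veraar}. The standardized fourth moment of $\La$ is at most $3+1/(npq)$, so this gives $0.154\dots$ in the limit $npq\to\infty$. Theorem~\ref{th:main} gives the exact constant in that limit for the strict tail. Our extremal example is built from square-zero combinations of anticommuting matrices. It is akin to the exterior multiplication matrices with which Derksen and Makam \cite{derksen-makam} showed that the commutative rank of a matrix space can be close to half of its noncommutative rank.

Here is an application to empirical second-moment matrices. Let $v_1,\dots,v_n$ be independent random unit vectors in $\CC^d$, $d\ge2$, with $\E v_jv_j^*=I/d$; for instance, they may be sampled uniformly from a unit-norm tight frame. By Theorem~\ref{th:main} and Proposition~\ref{prop:all}, the expected number of eigenvalues of $\frac dn\sum_jv_jv_j^*$ above the population value $1$ is at least $d/4$ if $n\ge400d$, and more than $d/6$ if $n\ge d$. Taking $Q_j=I-v_jv_j^*$ shows that the expected number of eigenvalues below $1$ is at least $d/4$ for every $n$.

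We have not determined the best factor in \eqref{eq:p}. In particular, we do not know whether $1>p\ge1/n$ suffices for \eqref{eq:main}. Also, the summands in our extremal example are not identically distributed, and we make no claim of sharpness for large $n$ in the identically distributed case.

\section{Proofs}\label{proofs}

Let $0<p<1$, and put
\begin{equation*}
	\si:=\sqrt{npq},\qquad \ga:=\frac{q-p}\si,\qquad \xi:=\frac{\La-np}\si,\qquad r:=\P(\xi>0).
\end{equation*}
Let $a$ and $b$ be the positive numbers such that
\begin{equation}\label{eq:ab}
	a-b=\ga\quad\text{and}\quad ab=2;\qquad\text{then}\quad a+b=\sqrt{\ga^2+8}.
\end{equation}
We use the convention $0/0:=0$. The first of our three lemmas reduces the problem to one about real r.v.'s.

\begin{lemma}\label{lem:coupling}
One can define a bounded r.v.\ $M$ jointly with $\La$ so that $D:=\La-M$ satisfies
\begin{equation}\label{eq:cond}
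	\E(D|M)=\E(D^2|M)=p,\qquad \E(D|\La)=\E(D^2|\La)=\La/n
\end{equation}
and, for every Borel function $f\colon\R\to[0,1]$,
\begin{equation}\label{eq:rank}
	\E\frac{\big(\E(Df(\La)|M)\big)^2}{\E(D^2f(\La)|M)}\le p.
\end{equation}
\end{lemma}

\begin{proof}
Let $J$ be uniform on $\{1,\dots,n\}$ and independent of the $Q_j$'s. Put $Q:=Q_J$ and $A:=X-Q$, and write the spectral decompositions $X=\sum_\la\la F_\la$ and $A=\sum_\mu\mu G_\mu$. Given $J,Q_1,\dots,Q_n$, let $(\La,M)$ take the value $(\la,\mu)$ with probability $\tr(F_\la G_\mu)/d$. These numbers are nonnegative, and their sum over $\mu$ is $(\tr F_\la)/d$. So $\La$ has the required distribution.

Since $Q=X-A$, we have $F_\la QG_\mu=(\la-\mu)F_\la G_\mu$ and $G_\mu QF_\la=(\la-\mu)G_\mu F_\la$. Write $\tau(\cdot):=\frac1d\E\tr(\cdot)$. Then, for bounded real Borel functions $f$ and $g$,
\begin{equation}\label{eq:traces}
\begin{aligned}
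	\E Df(\La)g(M)&=\tau\big(f(X)Qg(A)\big),\\
	\E D^2f(\La)g(M)&=\tau\big(f(X)Qg(A)Q\big).
\end{aligned}
\end{equation}
For $f=1$, both right-hand sides equal $\tau(Qg(A))=p\E g(M)$, because $Q^2=Q$ and, given $J$, the matrix $Q$ is independent of $A$ and has expectation $pI$. For $g=1$, both equal $\tau(f(X)Q_J)=\tau(f(X)X)/n=\E\La f(\La)/n$. This proves \eqref{eq:cond}.

Now let $0\le f\le1$ and $B:=f(X)Qg(A)$, and let $H$ be the orthogonal projection onto the range of $B$. Expanding $\tr\big((H-B)(H-B)^*\big)\ge0$ gives
\begin{equation*}
	2\operatorname{Re}\tr B-\tr BB^*\le\rank B\le\tr Q.
\end{equation*}
Take expectations, and use \eqref{eq:traces} and $f^2\le f$. With $m_k:=\E(D^kf(\La)|M)$, we get
\begin{equation*}
	\E\big(2m_1g(M)-m_2g(M)^2\big)\le p.
\end{equation*}
Choose $g(M)=m_1/m_2$ on the event $\{m_2>\delta\}$ and $g(M)=0$ elsewhere, and let $\delta\downarrow0$. Since $m_1=0$ whenever $m_2=0$, this yields \eqref{eq:rank}.
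\end{proof}

Let $\La'$ be a conditionally independent copy of $\La$ given $M$. Put $D':=\La'-M$ and $\xi':=(\La'-np)/\si$. The pair $(\xi,\xi')$ is exchangeable, and $\xi-\xi'=(D-D')/\si$. By \eqref{eq:cond}, $\E(D'|\La,M)=\E(D'^2|\La,M)=p$, and so
\begin{equation*}
	\E(D-D'|\La)=\La/n-p,\qquad \E\big((D-D')^2|\La\big)=(1-2p)\La/n+p.
\end{equation*}
Equivalently,
\begin{equation}\label{eq:stein}
	n\E(\xi-\xi'|\xi)=\xi,\qquad n\E\big((\xi-\xi')^2|\xi\big)=2+\ga\xi.
\end{equation}
As $\E\xi=0$, the formula
\begin{equation}\label{eq:tE}
	\tE Y:=\frac n2\E(\xi-\xi')^2\,Y=\frac1{2pq}\E(D-D')^2\,Y
\end{equation}
defines the expectation with respect to a new probability measure. Under this measure the pair $(\xi,\xi')$ is still exchangeable, $\xi\ne\xi'$ almost surely, and
\begin{equation}\label{eq:marg}
	\tE f(\xi)=\E(1+\ga\xi/2)f(\xi)
\end{equation}
for bounded Borel $f$. Finally, let
\begin{equation*}
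	t(z):=\begin{cases}|z|/(a+|z|)&\text{if }z\le0,\\ 1&\text{if }z>0,\end{cases}
	\qquad\quad T:=\tE t(\xi)t(\xi')\ge0.
\end{equation*}

\begin{lemma}\label{lem:stein}
We have $\E\xi^2=1$ and
\begin{align}
	r&\ge\frac{b\,(1+T)}{2(a+b)},\label{eq:r}\\
	\E|\xi|&\ge b\,(1-2r+T).\label{eq:abs}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{eq:stein} and \eqref{eq:ab},
\begin{equation*}
	n\E\big(\xi'(\xi-\xi')|\xi\big)=\xi^2-\ga\xi-2=(\xi-a)(\xi+b).
\end{equation*}
Multiply by $\omega(\xi)$, where $\omega$ is a bounded Borel function, take expectations, and symmetrize in $\xi$ and $\xi'$. This gives
\begin{equation}\label{eq:id}
	\E(\xi-a)(\xi+b)\omega(\xi)=\tE k(\xi,\xi'),\quad\text{where}\quad
	k(z,z'):=\frac{z'\omega(z)-z\omega(z')}{z-z'}.
\end{equation}
For $\omega=1$ we have $k=-1$, whence $\E\xi^2=1$.

Next, for $\theta\in\{0,1\}$, take
\begin{equation*}
	\omega(z):=\begin{cases}1/(a-z)&\text{if }z\le0,\\ -\theta/(b+z)&\text{if }z>0.\end{cases}
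\end{equation*}
We claim that $k(z,z')\ge\big(t(z)t(z')-1\big)/a$ for all $z\ne z'$. Since $k$ is symmetric, there are three cases. If $z,z'\le0$, then
\begin{equation*}
	k(z,z')=\frac{z+z'-a}{(a-z)(a-z')}=\frac{t(z)t(z')-1}a.
\end{equation*}
If $z>0\ge z'$, then $z'\omega(z)\ge0$ and $0<z/(z-z')\le1$, so that
\begin{equation*}
	k(z,z')\ge-\omega(z')=\frac{t(z')-1}a.
\end{equation*}
If $z,z'>0$, then
\begin{equation*}
	k(z,z')=\frac{\theta\,(b+z+z')}{(b+z)(b+z')}\ge0.
\end{equation*}
The claim follows.

The product $(z-a)(z+b)\omega(z)$ equals $|z|-b$ for $z\le0$ and $\theta(a-z)$ for $z>0$. The positive and negative parts of $\xi$ both have expectation $\frac12\E|\xi|$, and $1/a=b/2$. So \eqref{eq:id} implies
\begin{equation*}
	\frac{1-\theta}2\E|\xi|-b(1-r)+\theta ar\ge\frac b2\,(T-1).
\end{equation*}
This is \eqref{eq:r} for $\theta=1$ and \eqref{eq:abs} for $\theta=0$.
\end{proof}

The last lemma is needed only for $p<1/2$.

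\begin{lemma}\label{lem:elem}
Let $p<1/2$. Suppose that $w,y\in[0,1]$ and $x\in\R$ satisfy $|x-w|\le0.08$,
\begin{equation*}
	V_1:=wy-px^2\ge0,\quad\text{and}\quad V_2:=(1-w)(1-y)-p(1-x)^2\ge0.
\end{equation*}
Then
\begin{equation}\label{eq:elem}
	\frac{x^2}y+\frac{(1-x)^2}{1-y}\ge4q-12(V_1+V_2).
\end{equation}
\end{lemma}

\begin{proof}
Replacing $(w,x,y)$ by $(1-w,1-x,1-y)$ if necessary, assume that $w\ge1/2$. Then $x>0$, and hence $y>0$.

Suppose first that $1-y<q/3$. Then
\begin{equation*}
	V_1-q/3\ge w(1-q/3)-p(w+0.08)^2-q/3.
\end{equation*}
The right-hand side is concave in $w$. It equals $0.1636\,p>0$ at $w=1/2$ and $q/3-0.1664\,p>0$ at $w=1$. So $V_1\ge q/3$, and \eqref{eq:elem} holds because its right-hand side is nonpositive.

Suppose now that $1-y\ge q/3$. Note that
\begin{equation*}
	\frac{4w}{x^2}\le\frac{4w}{(w-0.08)^2}\le\frac2{0.42^2}<12.
\end{equation*}
Using the inequality $1/s\ge4(1-s)$ for $s>0$, we get
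\begin{equation*}
	\frac{x^2}y=\frac w{p+V_1/x^2}\ge4qw-\frac{4w}{x^2}\,V_1\ge4qw-12V_1.
\end{equation*}
Also, since $4pq\le1$,
\begin{equation*}
	\frac{(1-x)^2}{1-y}\ge4q\,\frac{p(1-x)^2}{1-y}=4q\Big(1-w-\frac{V_2}{1-y}\Big)\ge4q(1-w)-12V_2.
\end{equation*}
Adding the last two displays gives \eqref{eq:elem}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
If $p\ge1/2$, then $\ga\le0$ and $a\le b$. So \eqref{eq:r} gives $r\ge1/4$, with strict inequality if $p>1/2$.

Now let $400/n\le p<1/2$. Then
\begin{equation}\label{eq:small}
	0<\ga<\frac q\si=\sqrt{\frac q{np}}\le\frac1{20},\qquad\text{and hence}\qquad\sqrt2<a<1.44.
\end{equation}
Suppose, to obtain a contradiction, that $r\le1/4$. Then \eqref{eq:r} and \eqref{eq:abs} give
\begin{equation}\label{eq:T}
	T\le\frac{a-b}{2b}=\frac{a\ga}4\qquad\text{and}\qquad\E|\xi|\ge\frac{1+2T}a.
\end{equation}
Put
\begin{equation*}
	h(z):=\min\Big(1,\ \frac94\,\frac{|z|}{a+|z|}\Big),\qquad\rho:=h(\xi),\qquad\rho':=h(\xi'),
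\end{equation*}
and
\begin{equation*}
	K:=\tE\big(\rho\rho'+(1-\rho)(1-\rho')\big)=1-2\tE\rho+2\tE\rho\rho'.
\end{equation*}
Informally, $K$ measures how often $\xi$ and $\xi'$ are both far from $0$ or both close to $0$. We will bound $K$ from above by \eqref{eq:T} and from below by \eqref{eq:rank}.

\emph{Upper bound on $K$.}
Since $h\le\frac94t$, we have $2\tE\rho\rho'\le\frac{81}8T$. With $u:=|z|/a$, the inequalities $(2-u)(1+u)\le9/4$ and $2u-u^2\le1$ show that $h(z)\ge2u-u^2$. So, by \eqref{eq:T} and the equality $\E\xi^2=1$,
\begin{equation*}
	\E\rho\ge\frac2a\E|\xi|-\frac1{a^2}\ge\frac{1+4T}{a^2}.
\end{equation*}
Also, $h(z)=1$ for $|z|\ge4a/5$, so that
\begin{equation*}
	\E\xi\rho=-\E\xi(1-\rho)\ge-\frac{4a}5\,r\ge-\frac a5.
\end{equation*}
By \eqref{eq:marg}, $2\tE\rho=2\E\rho+\ga\E\xi\rho$, and by \eqref{eq:ab}, $1-2/a^2=\ga/a$. Combining these facts with \eqref{eq:T} and \eqref{eq:small}, we obtain
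\begin{equation}\label{eq:upper}
	K\le\frac\ga a+\frac{a\ga}5+\Big(\frac{81}8-\frac8{a^2}\Big)T
	\le\Big(\frac{437}{160}\,a-\frac1a\Big)\ga<3.25\,\ga.
\end{equation}

\emph{Lower bound on $K$.}
We apply Lemma~\ref{lem:elem} to
\begin{equation*}
	w:=\E(\rho|M),\qquad x:=\frac1p\E(D\rho|M),\qquad y:=\frac1p\E(D^2\rho|M).
\end{equation*}
By \eqref{eq:cond}, replacing $\rho$ by $1-\rho$ turns $(w,x,y)$ into $(1-w,1-x,1-y)$. In particular, $w,y\in[0,1]$. Given $M$, the pairs $(D,\rho)$ and $(D',\rho')$ are independent and identically distributed. Therefore
\begin{align*}
	2pV_1&=\E\big((D-D')^2\rho\rho'\,|M\big)\ge0,\\
	2pV_2&=\E\big((D-D')^2(1-\rho)(1-\rho')\,|M\big)\ge0,\\
	2p(x-w)&=\E\big((D-D')(\rho-\rho')\,|M\big).
\end{align*}
The function $h$ is Lipschitz with constant $9/(4a)<1.6$, so that $|\rho-\rho'|\le1.6\,|D-D'|/\si$. As $\E((D-D')^2|M)=2pq$, the third identity and \eqref{eq:small} give $|x-w|\le1.6\,q/\si\le0.08$. Thus \eqref{eq:elem} holds almost surely.

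Apply \eqref{eq:rank} with $f(\La)=\rho$ and with $f(\La)=1-\rho$. It shows that each of the two terms on the left-hand side of \eqref{eq:elem} has expectation at most $1$. By \eqref{eq:tE}, $\E(V_1+V_2)=qK$. Hence $2\ge4q-12qK$, and so, by \eqref{eq:small},
\begin{equation*}
	K\ge\frac{q-p}{6q}=\frac\si{6q}\,\ga\ge\frac{10}3\,\ga.
\end{equation*}
This contradicts \eqref{eq:upper}. Therefore $r>1/4$.

\emph{The case of equality.}
Fix any $n\ge2$. Take Hermitian $m\times m$ matrices $\Gamma_1,\dots,\Gamma_n$ such that
\begin{equation}\label{eq:cliff}
	\Gamma_j^2=I\quad\text{and}\quad\Gamma_j\Gamma_l=-\Gamma_l\Gamma_j\quad\text{for }j\ne l.
\end{equation}
For instance, with $m=2^n$, one may use $\Gamma_j=S_3^{\otimes(j-1)}\otimes S_1\otimes I_2^{\otimes(n-j)}$, where $S_1,S_2,S_3$ are the Pauli matrices. Let $\ep_1,\dots,\ep_n$ be independent and uniform on $\{-1,1\}$. With $d:=2m$ and $\zeta:=e^{i\pi/n}$, put
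\begin{equation*}
	Q_j:=\frac{I+\ep_jU_j}2,\qquad\text{where}\quad
	U_j:=\begin{pmatrix}0&\zeta^j\Gamma_j\\ \zeta^{-j}\Gamma_j&0\end{pmatrix}.
\end{equation*}
Each $U_j$ is Hermitian and $U_j^2=I$. So the $Q_j$'s are independent orthogonal projections with $\E Q_j=I/2$, and
\begin{equation*}
	2X-nI=\begin{pmatrix}0&B\\ B^*&0\end{pmatrix},\qquad\text{where}\quad B:=\sum_{j=1}^n\ep_j\zeta^j\Gamma_j.
\end{equation*}
The positive eigenvalues of this block matrix are the nonzero singular values of $B$, so there are $\rank B$ of them. By \eqref{eq:cliff},
\begin{equation*}
	B^2=\sum_{j=1}^n\zeta^{2j}I=0\qquad\text{and}\qquad BB^*+B^*B=2nI.
\end{equation*}
The first identity gives $\rank B\le m/2$, and the second gives $\rank B\ge m/2$. Thus, for every choice of the signs $\ep_j$, exactly $d/4$ eigenvalues of $X$ exceed $n/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:all}]
By \eqref{eq:r} and \eqref{eq:ab},
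\begin{equation*}
	r\ge\frac b{2(a+b)}=\frac14\Big(1-\frac\ga{\sqrt{\ga^2+8}}\Big),
\end{equation*}
which is \eqref{eq:all}. The right-hand side is strictly decreasing in $\ga$ and equals $1/6$ at $\ga=1$. If $np\ge1$, then $\ga<\sqrt{q/(np)}<1$, and so $r>1/6$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:c}]
For $j=1,2,3$, let $Q_j:=\eta_j(I+\ep_jS_j)/2$. Here the $S_j$'s are the Pauli matrices, the $\ep_j$'s are uniform on $\{-1,1\}$, the $\eta_j$'s are Bernoulli with parameter $1/5$, and these six r.v.'s are independent. Then $p=1/10$ and $np=0.3$.

Put $N:=\eta_1+\eta_2+\eta_3$. The matrix $\sum_j\eta_j\ep_jS_j$ has trace $0$ and square $NI$, so the eigenvalues of $X$ are $(N\pm\sqrt N)/2$. Note that $(2-\sqrt2)/2<0.3<(3-\sqrt3)/2$. Hence, for $N=0,1,2,3$, the number of eigenvalues exceeding $0.3$ is $0,1,1,2$, respectively. It follows that
\begin{equation*}
	\P(\La>np)=\frac{\P(N\ge1)+\P(N=3)}2=\frac{0.488+0.008}2=0.248.\qedhere
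\end{equation*}
\end{proof}

\end{document}
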